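# A SHORT PROOF OF ALGEBRAIC TAIL DECAY FOR CONDITION NUMBERS OF RANDOM CONIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times m$ matrix, $m\ge2$, whose rows are i.i.d. unit vectors with an absolutely continuous law of smoothness parameter $\alpha>0$. Hauser and Müller proved that its Goffin-Cheung-Cucker condition number exceeds $t$ with probability $O(t^{-\alpha+\varepsilon})$ for every $\varepsilon>0$. We give a short, self-contained proof: Carathéodory's theorem places one row close to a hyperplane determined by the others, and we condition on those. Neither a prior analysis of uniform rows nor a theory of product measures is needed. Their theorem on Renegar's condition number, for rows with independent random lengths, follows by Markov's inequality. With one further page we replace $\alpha$ by $\min(1,m\alpha)$, as they conjectured.

**AMS subject classifications.** Primary 90C31, 15B52; secondary 90C05, 60D05.

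**Key words.** Condition numbers, conic feasibility, random matrices, tail bounds.

## 1. Introduction

Given $A\in\mathbb R^{n\times m}$, the conic feasibility problem asks which of the systems

$$
(\mathrm D(A))\quad Ax\le0,\ x\ne0,\qquad\qquad(\mathrm P(A))\quad A^{\mathrm T}y=0,\ y\ge0,\ y\ne0
$$

is solvable. The iteration count of interior-point methods for this task is controlled by the logarithm of a condition number, such as the Goffin-Cheung-Cucker number $\mathscr C_{GCC}(A)$ [3] or Renegar's number $\mathscr C_R(A)$ [11]. Algebraic tail bounds for these numbers therefore give exponential tail bounds for running times.

Suppose that the rows of $A$ are i.i.d. unit vectors with an absolutely continuous law of smoothness parameter $\alpha>0$ (see Section 4). The main theorem of Hauser and Müller [9, Theorem 5.1] states that

$$
\mathrm P[\mathscr C_{GCC}(A)>t]=\tilde O(t^{-\alpha}),\tag{1.1}
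$$

where $\tilde O(t^{-\alpha})$ means $O(t^{-\alpha+\varepsilon})$ for every $\varepsilon>0$. Their proof has two substantial parts. The first is the bound for uniformly distributed rows, which Cheung, Cucker and Hauser [4] obtained from extremal caps and their blocking sets, treating feasible and infeasible systems separately. The second is a theorem on the smoothness parameter of a product measure, which transfers that bound to general laws.

Later work took other geometric routes. Bürgisser, Cucker and Lotz [2] studied Gaussian matrices through coverage processes. Bürgisser and Amelunxen [1] treated radially symmetric laws with a pole by estimating volumes of tubes around spherically convex sets.

Our proof of (1.1) dispenses with both parts of the original argument. It consists of Lemma 3.1, the elementary inequalities (2.2) and (4.1), and the few lines that follow Theorem 5.1. It covers feasible, infeasible and degenerate matrices at once, for all $n\geq1$ and $m\geq2$. Section 6 deduces the theorem on $\mathscr C_R$ in [9].

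For $n\ge m$, Hauser and Müller also improved the exponent in (1.1) to $\min(1,2\alpha)$, using a net on the sphere and a graph rearrangement. They conjectured that

$$
\mathrm P[\mathscr C_{GCC}(A)>t]=\tilde O\big(t^{-\min(1,m\alpha)}\big)\tag{1.2}
$$

under the same assumptions on the rows [9, Section 8]. In Section 7 we prove (1.2) from Lemma 3.1 and Hölder's inequality. We know of no earlier proof. That section is not needed for (1.1).

Several ingredients have a history.

- The link between $\mathscr C_{GCC}$ and the convex hull of the rows is known; see Ramdas and Peña [10, Section 2].
- The reduction to $m$ rows appears in [4]. It leads to inequality (8.2) of [9], which is the closest antecedent of our proof and from which (1.1) could also be obtained by conditioning. Lemma 3.1 replaces the cap analysis behind that inequality.
- Conditioning on all rows but one is a standard device, used for conic systems in [6, 1].
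- Lemma 7.1 is a multilinear Schur test of a familiar kind; see [7].
- Drury [5] and Gressman [8] proved $L^p$ estimates for negative powers of determinants with the same exponents as in Section 7. Together with interpolation, these offer another approach to (1.2).

We use none of these results without proof.

## 2. Notation

Throughout, $m\ge2$, $n\ge1$, and $\|\cdot\|$ is the Euclidean norm. We write $\nu$ for the uniform probability measure on $\mathrm S^{m-1}$ and $\kappa_m$ for the volume of the unit ball of $\mathbb R^m$. For a Borel set $B\subseteq \mathrm S^{m-1}$,

$$
\nu(B)=\operatorname{vol}\{sx:\ x\in B,\ 0\le s\le1\}/\kappa_m.\tag{2.1}
$$

In particular, for every unit vector $u$ and every $s>0$,

$$
\nu\{x:|\langle x,u\rangle|\le s\}\le ms.\tag{2.2}
$$

Indeed, the cone in (2.1) then lies in a cylinder of volume $2s\kappa_{m-1}$, while the unit ball contains a double cone of volume $2\kappa_{m-1}/m$.

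## 3. The Condition Number and the Convex Hull

For a matrix $A$ with rows $a_1,\dots,a_n$, put

$$
v(A):=\min_{\|u\|=1}\ \max_i\ \langle a_i,u\rangle .
$$

If the rows are unit vectors, then $v(A)$ is the cosine of the angle $\max_u\min_i\angle(a_i,u)$. The definition of the Goffin-Cheung-Cucker number thus reads

$$
\mathscr C_{GCC}(A)=1/|v(A)|\in[1,\infty].
$$

For general nonzero rows, one first scales them to unit length.

**Lemma 3.1.** *Some convex combination of at most $m$ rows of $A$ has norm at most $|v(A)|$.*

*Proof.* Let $K$ be the convex hull of the rows, and let $B$ be the closed ball of radius $r=|v(A)|$ about the origin. Note that $\max_i\langle a_i,u\rangle=\max_{z\in K}\langle z,u\rangle$.

If $B$ lay in the interior of $K$, then $K$ would contain a larger concentric ball, giving $v(A)>r$. If $B$ were disjoint from $K$, strict separation would give a unit vector $u$ with $\max_{z\in K}\langle z,u\rangle<-r$, so that $v(A)<-r$. Both are impossible. Since $B$ is connected, it contains a boundary point $z$ of $K$.

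Take a hyperplane $H$ supporting $K$ at $z$. Then $z$ is a convex combination of the rows lying in $H$. As $\dim H=m-1$, Carathéodory's theorem shows that $m$ of them suffice. □

## 4. The Input Distributions

Let $\mu$ be a probability measure on $\mathrm S^{m-1}$ with density $f$ with respect to $\nu$. Its *smoothness parameter* [9] is

$$
\alpha:=\lim_{\delta\downarrow0}\ \inf\left\{\frac{\ln\mu(B)}{\ln\nu(B)}:\ 0<\nu(B)\le\delta\right\},
$$

where $B$ ranges over Borel sets and $\ln 0=-\infty$. The limit exists by monotonicity.

For each $a\in(0,\alpha)$ there is a constant $c_a$ such that

$$
\mu(B)\le c_a\,\nu(B)^a\qquad\text{for all Borel sets }B.\tag{4.1}
$$

To see this, use the definition to choose $\delta\in(0,1)$ such that $\mu(B)\le\nu(B)^a$ whenever $\nu(B)\le\delta$. All other sets satisfy $\mu(B)\le1\le\delta^{-a}\nu(B)^a$, so $c_a=\delta^{-a}$ will do.

## 5. Tails of the Goffin-Cheung-Cucker Number

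**Theorem 5.1.** *Let the rows $X_1,\dots,X_n$ of $A$ be i.i.d. unit vectors whose law $\mu$ is absolutely continuous with smoothness parameter $\alpha>0$. Put $k=\min(m,n)$. Then, for all $a\in(0,\alpha)$ and $t>0$,*

$$
\mathrm P[\mathscr C_{GCC}(A)>t]\le c_a\,k\binom nk\left(\frac{m^2}{t}\right)^{a}.
$$

*In particular, (1.1) holds.*

*Proof.* Suppose that $\mathscr C_{GCC}(A)>t$. By Lemma 3.1 there are a set $S$ of $k$ indices and convex weights $\lambda_j$, some possibly zero, with $\|\sum_{j\in S}\lambda_jX_j\|<1/t$. One of the weights, say $\lambda_i$, is at least $1/m$. Dividing by it gives

$$
\operatorname{dist}\big(X_i,\ \operatorname{span}\{X_j:j\in S\setminus\{i\}\}\big)<m/t.\tag{5.1}
$$

Now fix a pair $(S,i)$ and condition on the rows $X_j$ with $j\in S\setminus\{i\}$. There are fewer than $m$ of them, so some unit vector $u$ is orthogonal to them all. The event (5.1) forces $|\langle X_i,u\rangle|<m/t$. By independence, (2.2) and (4.1), its conditional probability is at most $c_a(m^2/t)^a$. Summing over the $k\binom nk$ pairs $(S,i)$ completes the proof. □

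The proof uses only that the rows are independent and that each satisfies $\mathrm P[|\langle X_i,u\rangle|\le s]\le c_a(ms)^a$ for all unit vectors $u$ and all $s>0$. The same bound therefore holds under these weaker assumptions, which allow singular and non-identical laws.

## 6. Tails of the Renegar Number

As in [9], we measure matrices by $\|A\|_{1,\infty}=\max_{i,j}|a_{ij}|$. Let $\varrho_P(A)$ and $\varrho_D(A)$ be the distances from $A$ to the matrices for which $(\mathrm P)$, respectively $(\mathrm D)$, is infeasible. Then

$$
\mathscr C_R(A):=\frac{\|A\|_{1,\infty}}{\max(\varrho_P(A),\varrho_D(A))}.
$$

The following comparison is a version of one due to Cheung and Cucker [3].

**Lemma 6.1.** *Let $X$ have unit rows and let $A=\operatorname{Diag}(R_1,\dots,R_n)X$ with all $R_i>0$. Then*

$$
\mathscr C_R(A)\le\sqrt m\ \frac{\max_iR_i}{\min_iR_i}\ \mathscr C_{GCC}(X).
$$

*Proof.* We may assume that $v(X)\ne0$. For each $u$, scaling the rows preserves the sign of their largest inner product with $u$, and multiplies its absolute value by at least $\min_iR_i$. Hence $|v(A)|\ge|v(X)|\min_iR_i$.

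Infeasibility of $(\mathrm D)$ implies $v>0$. Infeasibility of $(\mathrm P)$ means that the origin lies outside the convex hull of the rows, which implies $v<0$. Thus one of the two systems can become infeasible only if $v$ changes sign. A perturbation $\Delta A$ changes $v$ by at most $\sqrt m\,\|\Delta A\|_{1,\infty}$, so

$$
\max(\varrho_P(A),\varrho_D(A))\ge|v(A)|/\sqrt m.
$$

Finally, $\|A\|_{1,\infty}\le\max_iR_i$. □

**Theorem 6.2.** *Let $X$ be a random matrix with unit rows, and let $R_1,\dots,R_n$ be i.i.d. positive random variables independent of $X$. Suppose that, for some $\sigma,\beta,\gamma\ge0$,*

$$
\mathrm P[\mathscr C_{GCC}(X)>t]=\tilde O(t^{-\sigma}),\qquad \mathrm P[R_1>t]=\tilde O(t^{-\beta}),\qquad \mathrm P[R_1^{-1}>t]=\tilde O(t^{-\gamma}).
$$

*Then $A=\operatorname{Diag}(R_1,\dots,R_n)X$ satisfies*

$$
\mathrm P[\mathscr C_R(A)>t]=\tilde O\big(t^{-\min(\sigma,\beta,\gamma)}\big).
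$$

*Proof.* There is nothing to prove if the minimum is zero. Otherwise let $0<\xi<\min(\sigma,\beta,\gamma)$. The three tail bounds give finite moments of order $\xi$. By Lemma 6.1 and independence,

$$
\mathrm E[\mathscr C_R(A)^\xi]\le m^{\xi/2}\Big(1+\sum_{i\ne j}\mathrm E[R_i^\xi]\,\mathrm E[R_j^{-\xi}]\Big)\,\mathrm E[\mathscr C_{GCC}(X)^\xi]<\infty .
$$

Markov's inequality gives $\mathrm P[\mathscr C_R(A)>t]=O(t^{-\xi})$. □

When $X$ is as in Theorem 5.1 we may take $\sigma=\alpha$, which recovers [9, Theorem 7.2]. The next section allows $\sigma=\min(1,m\alpha)$.

## 7. The Tight Exponent

The proof of Theorem 5.1 exploits the randomness of one row. To reach (1.2) we use all $m$ rows supplied by Lemma 3.1. An *$i$-fibre* of a set $W\subseteq(\mathrm S^{m-1})^m$ is the set of those $x_i$ for which $(x_1,\dots,x_m)\in W$, the other coordinates being fixed.

**Lemma 7.1.** *Let $0<a\le1/m$ and $p=1/(1-a)$, and suppose that $\mu$ has density $f\in L^p(\nu)$. Let $W$ be a Borel set such that, for each $i$, all $i$-fibres of $W$ have $\nu$-measure at most $\delta_i$. Then*

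$$
\mu^{\otimes m}(W)\le\|f\|_p^m\,(\delta_1\cdots\delta_m)^a.
$$

*Proof.* Put $I=\int f^p\,d\nu$, $G=\prod_jf(x_j)^p$ and $G_i=\prod_{j\ne i}f(x_j)^p$. Since $p\big(1-ma+(m-1)a\big)=1$,

$$
\prod_jf(x_j)=G^{1-ma}\prod_iG_i^{\,a}.
$$

We have $\int_WG\,d\nu^{\otimes m}\le I^m$. Integrating first over $x_i$ gives $\int_WG_i\,d\nu^{\otimes m}\le\delta_iI^{m-1}$. The nonnegative exponents $1-ma,a,\dots,a$ sum to one, so Hölder's inequality yields

$$
\mu^{\otimes m}(W)\le I^{m(1-ma)}\prod_i(\delta_iI^{m-1})^a=I^{m(1-a)}(\delta_1\cdots\delta_m)^a.\qquad\square
$$

**Theorem 7.2.** *Let $0<a\le1/m$ and $p=1/(1-a)$. If the rows of $A$ are i.i.d. unit vectors with density $f\in L^p(\nu)$, then*

$$
\mathrm P[\mathscr C_{GCC}(A)>t]\le C(n,m,a)\,\|f\|_p^m\ t^{-ma}\qquad(t\ge2).
$$

*Proof.* Put $r=1/t$. In this proof, $\lesssim$ hides factors depending only on $m$. Let $W$ be the set of $x\in(\mathrm S^{m-1})^m$ such that $\|\sum_j\lambda_jx_j\|\le r$ for some convex weights $\lambda_1\ge\dots\ge\lambda_m$.

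If $\mathscr C_{GCC}(A)>t$, then by Lemma 3.1 some ordered $m$-tuple of distinct rows lies in $W$. (If $n<m$, apply the lemma first and then append $m-n$ independent rows with weight zero.) Hence

$$
\mathrm P[\mathscr C_{GCC}(A)>t]\le\max(n,m)^m\,\mu^{\otimes m}(W).\tag{7.1}
$$

We first sort the weights by size. For $x\in W$, the triangle inequality gives $\lambda_1-(1-\lambda_1)\le r\le1/2$. Thus $1-\lambda_1\ge1/4$, and so $\lambda_2\ge1/(4m)$. Put $w_j=\lambda_j+r$, and round $w_j$ down to an integer power of two, $\ell_j$. This shows that $W$ is covered by the compact sets

$$
W_\ell:=\Big\{x:\ \Big\|\sum_jw_jx_j\Big\|\le(m+1)r\ \text{ for some }w\in\prod_j[\ell_j,2\ell_j]\Big\},
$$

where $\ell$ ranges over the vectors in $\{1,\frac12,\frac14,\dots\}^m$ with

$$
\ell_1\ge\dots\ge\ell_m\ge r/2,\qquad\ell_2\ge1/(8m).\tag{7.2}
$$

Next we bound the fibres of $W_\ell$. Fix $i$ and the vectors $x_j$ with $j\ne i$, and list their indices as $j_1<\dots<j_{m-1}$. By Gram-Schmidt, choose an orthonormal basis $e_1,\dots,e_m$ with $x_{j_k}\in\operatorname{span}(e_1,\dots,e_k)$ for every $k<m$. For $x_i$ in the fibre, take the inner product of $\sum_jw_jx_j$ with $e_k$. The terms with indices $j_1,\dots,j_{k-1}$ vanish, and (7.2) gives

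$$
\ell_i\,|\langle x_i,e_k\rangle|\le(m+1)r+2\sum_{h=k}^{m-1}\ell_{j_h}\le
\begin{cases}4m\,\ell_{j_k},&k<m,\\ (m+1)r,&k=m.\end{cases}\tag{7.3}
$$

For $i\ge3$ we use only the case $k=m$. By (2.2), the fibre has measure at most $\delta_i\lesssim r/\ell_i$.

For $i=1,2$ we have $\ell_i\ge1/(8m)$, so (7.3) confines the fibre to a box centred at the origin, of volume $\lesssim r\prod_{j\ne i}\ell_j$. This box also contains the cone over the fibre. By (2.1), the fibre has measure at most $\delta_i\lesssim r\,\ell_3\cdots\ell_m$, where an empty product equals one.

Multiplying these bounds, and using $\ell_1\ge\ell_2\ge1/(8m)$ once more, we obtain

$$
\delta_1\cdots\delta_m\ \lesssim\ r^m\,\frac{(\ell_3\cdots\ell_m)^2}{\ell_3\cdots\ell_m}\ \lesssim\ r^m\,\ell_1\cdots\ell_m .
$$

Lemma 7.1 now gives

$$
\mu^{\otimes m}(W)\ \lesssim\ \|f\|_p^m\,r^{ma}\sum_\ell(\ell_1\cdots\ell_m)^a\ \le\ \|f\|_p^m\,r^{ma}\,(1-2^{-a})^{-m}.
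$$

Together with (7.1), this proves the theorem. □

**Corollary 7.3.** *Under the assumptions of Theorem 5.1, the bound (1.2) holds. If $\alpha>1/m$, then $\mathrm P[\mathscr C_{GCC}(A)>t]=O(t^{-1})$.*

*Proof.* Let $0<a\le1/m$ with $a<\alpha$, and choose $b$ with $a<b<\min(\alpha,1)$. By (4.1), for all $s>0$,

$$
s\,\nu\{f>s\}\le\mu\{f>s\}\le c_b\,\nu\{f>s\}^b .
$$

Hence $\nu\{f>s\}\le(c_b/s)^{1/(1-b)}$. Since $1/(1-b)>1/(1-a)$, it follows that $f\in L^{1/(1-a)}(\nu)$, and Theorem 7.2 applies. Take $a=1/m$ if $\alpha>1/m$, and let $a$ approach $\alpha$ otherwise. □

As $m\ge2$, this contains the bound with exponent $\min(1,2\alpha)$ in [9, Corollary 8.3]. For $n\ge m$, the lower bounds of [9, Theorem 8.6 and Proposition 8.7] show that no exponent larger than $\min(1,m\alpha)$ is valid for all laws with smoothness parameter $\alpha$.

## 8. Conclusions

An ill-conditioned conic system with unit rows has at most $m$ rows with a short convex combination. For i.i.d. rows of smoothness parameter $\alpha>0$, conditioning on all but one of these rows gives the tail exponent $\alpha$. Using all of them through Hölder's inequality gives $\min(1,m\alpha)$. We have not tried to optimise the dependence of the constants on $n$ and $m$.
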